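# A Sharp Minibatch Threshold for Generalization in Online Large Margin Structured Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch versions of the structured perceptron and MIRA are easy to parallelize, and their convergence bound $R^2/\delta^2$ does not depend on the minibatch size. We ask whether the same holds for the accuracy of the converged model, and we compute its worst case exactly. If the data are split into at least $2R^2/\delta^2$ minibatches, the classical error guarantee of the online perceptron survives up to a factor of 1.39. If there are fewer than $\lfloor R^2/\delta^2\rfloor$ minibatches, both learners can reach zero training error with test error arbitrarily close to 1, however large the training set is. Requiring a margin and averaging the parameters do not prevent this failure. We also show that the asynchronous perceptron on $p$ processors loses a factor $\Theta(p)$ in test error where the synchronous one loses a constant. Re-checking each constraint before it is applied removes both losses.

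## 1 Introduction

The structured perceptron (Collins, 2002) and $k$-best MIRA (McDonald et al., 2005) spend most of their training time on decoding. Zhao and Huang (2013) therefore decode a minibatch of $m$ examples in parallel and make one update from all the violated constraints. For separable data with radius $R$ and margin $\delta$, they bound the number of updates by $R^2/\delta^2$, for every $m$. In their experiments, moderate minibatches also improve held-out accuracy, and they describe minibatch MIRA as lying between online MIRA and the SVM.

A convergence bound concerns only the training set. For the online perceptron it implies a test error of order $R^2/(\delta^2n)$ on $n$ examples, because the model depends on so few of them (Hanneke and Kontorovich, 2021). A minibatch update depends on up to $m$ examples, so the same argument loses a factor of $m$. *What does the minibatch size really cost in converged accuracy?*

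It costs almost nothing up to a threshold, and beyond the threshold no guarantee is left. Let $N=\lfloor R^2/\delta^2\rfloor$, and let $B=n/m$ be the number of minibatches. Our contributions are as follows.

- We determine the worst-case distribution of the test error exactly, for both learners and all $B$, $m$ and $N\ge2$ (Section 3). The threshold is $B=N$. For example, take $N=100$ and $m=10{,}000$. With 100 minibatches the median test error is always below 0.06%. With 99 minibatches it can exceed 99.9%.
- We show that the failure survives margin requirements and parameter averaging (Section 4). With a required margin and a large number $K$ of labels, the worst-case error changes from $O(N/n)$ to $\Theta(\min\{1,N\log K/n\})$ as $B$ falls from $6N$ to $N/2$. Neither online MIRA nor the SVM pays this factor $\log K$.
- Zhao and Huang leave open whether asynchronous parallelization is worthwhile for large-margin learning. We show that for the perceptron it raises the worst-case error to $\Theta(pN/n)$. We also give a small change to the update that restores the online guarantee for every $m$ and $p$ (Section 5).

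## 2 Minibatch Learning and Test Error

A *problem* consists of a distribution $P$ on a countable set of examples $(x,y)$, finite ordered label sets $\mathcal Y(x)$, and a feature map $\mathbf\Phi$ into a Euclidean space. Each incorrect label $z$ gives a *constraint* $\mathbf v=\mathbf\Phi(x,y)-\mathbf\Phi(x,z)$. Its *value* under a model $\mathbf w$ is $\mathbf w\cdot\mathbf v$, and it is *violated* if this value is at most 0. The correct label has value 0. The decoder returns the label of least value, preferring earlier labels in ties. Any list of constraints can be realized by setting $\mathbf\Phi(x,y)=\mathbf 0$, so we specify problems by their constraints.

Consider all constraints in the support of $P$. The radius $R$ is the supremum of their norms. The margin $\delta$ is the largest number such that some unit vector $\mathbf u$ has $\mathbf u\cdot\mathbf v\ge\delta$ for all of them. For an integer $N\ge2$, let $\mathcal P_N$ be the class of problems with $\delta>0$ and $R^2/\delta^2<N+1$.

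The training set $D$ consists of $n=Bm$ independent examples. Repeated examples count with multiplicity.

> **Algorithm 1** Minibatch learning (Zhao and Huang, 2013).
>
> Split $D$ into minibatches $D_1,\dots,D_B$ of size $m$, and set $\mathbf w\leftarrow\mathbf 0$.
> Cycle through the minibatches until a whole epoch makes no update. On $D_i$:
> 1. Decode every example with $\mathbf w$ and collect constraints $C$.
> 2. If $C\ne\emptyset$, update $\mathbf w$ using $C$.

The **perceptron** collects the constraint of each incorrectly decoded label and adds the mean of $C$ to $\mathbf w$. **MIRA** collects the violated constraints among the $k$ best labels of each example. It then moves to the nearest $\mathbf w'$ with $\mathbf w'\cdot\mathbf v\ge1$ for all $\mathbf v\in C$; that is, we use the 0/1 loss. For the perceptron we put $k=1$.

We write $\mathrm{err}$ for the probability that the converged model decodes a fresh example incorrectly. We summarize a learner by its worst-case median error,

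$$\varepsilon^*=\inf\{\varepsilon:\ \Pr[\mathrm{err}>\varepsilon]\le 1/2\text{ for every problem in }\mathcal P_N\}.$$

**Lemma 1.** *Any sequence of perceptron updates, or of MIRA updates, that starts at $\mathbf 0$ and uses violated constraints has length at most $N$. If $\mathrm{err}>0$, then training made at most $N-1$ updates.*

*Proof.* The first claim is standard. After $t$ perceptron updates, $\mathbf u\cdot\mathbf w\ge t\delta$ and $\|\mathbf w\|^2\le tR^2$ (Zhao and Huang, 2013, Theorem 1). A MIRA update is a projection, of length at least $1/R$, onto a convex set containing $\mathbf u/\delta$. It thus lowers $\|\mathbf w-\mathbf u/\delta\|^2$, initially $1/\delta^2$, by at least $1/R^2$. For the second claim, a misclassified test example would extend the sequence by one update. □

## 3 Synchronous Minibatch

Decoding a minibatch in parallel does not change the output of Algorithm 1, so this section applies to any number of processors.

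**Theorem 1.** *For the minibatch perceptron, and for minibatch MIRA with any $k$, every $\varepsilon\in(0,1)$ satisfies*

$$\sup_{\mathcal P_N}\ \Pr[\mathrm{err}>\varepsilon]\;=\;\Pr\big[\mathrm{Bin}\big(B,\ 1-(1-\varepsilon)^m\big)\le N-1\big].\tag{1}$$

**Corollary 1.** *If $B<N$, then $\varepsilon^*=1$. If $B=N$, then $\varepsilon^*\le\ln(2N)/m$. For every $B\ge N$,*

$$1-\Big(1-\frac{N-1}{B}\Big)^{1/m}\le\varepsilon^*\le1-\Big(1-\frac NB\Big)^{1/m}.$$

*In particular, $(N-1)/n\le\varepsilon^*\le1.39\,N/n$ whenever $B\ge2N$.*

*Proof.* The right side of (1) equals 1 when $B<N$, and is at most $Ne^{-\varepsilon m}$ when $B=N$. For $B\ge N$ it is strictly decreasing in $\varepsilon$. When a binomial distribution has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). Applying this with means $N-1$ and $N$ gives the display. The last claim follows from $y/m\le1-(1-y)^{1/m}\le(2\ln2)\,y/m$ for $0\le y\le1/2$. □

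### 3.1 The Upper Bound

A minibatch that causes no update tells the learner only that it passed a test. To use this, consider independent *blocks* $Z_1,\dots,Z_B$ with a common distribution $Q$. A *testing procedure* runs for a bounded number of steps. In each step it uses its history to choose an index $j$ and a set $A$. If $Z_j\in A$, the block *passes*, and the procedure learns only that fact. Otherwise the block is *opened*, and the procedure learns $Z_j$. Let $A_j$ be the intersection of the sets that block $j$ has passed.

**Lemma 2.** *Let $0<q\le1$. The probability that at least $r$ unopened blocks end with $Q(A_j)\le q$ is at most $\Pr[\mathrm{Bin}(B,q)\ge r]$.*

*Proof.* Each step conditions a single block. By induction, given the history, the unopened blocks are independent with distributions $Q(\cdot\mid A_j)$.

Put $\xi_j=\min\{1,q/Q(A_j)\}$ for unopened blocks, and $\xi_j=0$ for opened ones. A test of an unopened block $j$ against $A$ passes with probability $Q(A_j\cap A)/Q(A_j)$. The expected new value of $\xi_j$ is therefore at most $q/Q(A_j)$, and also at most 1. So $\xi_j$ does not increase in expectation, and the other coordinates do not change.

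Let $F(\xi)$ be the probability that independent coins with biases $\xi_1,\dots,\xi_B$ show at least $r$ heads. This function is affine and nondecreasing in each coordinate, so $F(\xi)$ is a nonnegative supermartingale. It starts at $\Pr[\mathrm{Bin}(B,q)\ge r]$, and it ends at 1 on the event in question. □

*Proof of "$\le$" in Theorem 1.* Algorithm 1 is a testing procedure whose blocks are the minibatches. The set $A$ consists of the minibatches from which the current model collects no constraint. Each opening causes an update.

Suppose $\mathrm{err}>\varepsilon$. By Lemma 1, at least $B-N+1$ blocks are unopened. Each has passed the test of the converged model, so $Q(A_j)\le(1-\varepsilon)^m$. Apply Lemma 2 with $q=(1-\varepsilon)^m$ and $r=B-N+1$. □

### 3.2 The Lower Bound

We build a problem in which certain inputs are misclassified for exactly $T$ updates. Meanwhile, a weak feature unique to each input records which of them occur in $D$.

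There is one *easy* input, which has only one label and has probability $1-\rho$. There are $U$ *hard* inputs, each of probability $\rho/U$. Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_T$ and $\mathbf f_x$, one for each hard $x$, and put $\mathbf e_0=\mathbf 0$. The constraint list of a hard input $x$ begins with the *clock* constraints

$$\mathbf v_{t,x}=\mathbf e_t-\eta\,\mathbf e_{t-1}+\eta\,\mathbf f_x,\qquad t=1,\dots,T.$$

Further constraints will be added below, and the correct label comes last. Every incorrect label is listed $k$ times consecutively. Hence, whenever the best label is incorrect, the $k$ best labels are copies of it.

We choose $\eta>0$ last, and sufficiently small. Constants in $O(\eta)$ and $O(\eta^2)$ may depend on the other parameters, but not on $\eta$ or $D$. Call an added constraint *quiet* if its inner product with every $\mathbf v_{t,x}$ with $t<T$ is $O(\eta^2)$.

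**Lemma 3.** *Suppose that all added constraints are quiet, and that between 1 and $T$ minibatches contain a hard input. Then either learner makes at least $T$ updates, and the first $T$ produce*

$$\mathbf w=\sum_{t,x}\alpha_{t,x}\mathbf v_{t,x},\qquad \alpha_{t,x}\ge0,\qquad\sum_x\alpha_{t,x}=1+O(\eta)\ \text{ for each }t.$$

*The total $\alpha_x=\sum_t\alpha_{t,x}$ is at least $1/(2m)$ if $x$ occurs in $D$, and is 0 otherwise.*

*Proof.* We show by induction that update $t$ uses the constraints $\mathbf v_{t,x}$, for all hard $x$ in its minibatch, and no others.

1. *Decoding.* For $t=1$ this follows from tie-breaking. Now let $t-1\ge1$ updates be complete. Clock constraints with index below $t$ have value $1+O(\eta)$. Those with index above $t$, and all quiet constraints, have value $O(\eta^2)$. The constraint $\mathbf v_{t,x}$ has value $-\eta+O(\eta^2)$, so it is decoded for every hard $x$.

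2. *Perceptron update.* The coefficients sum to 1, and every hard input in the minibatch receives at least $1/m$.

3. *MIRA update.* By the KKT conditions, $\mathbf w'=\mathbf w+\sum_x\alpha_{t,x}\mathbf v_{t,x}$ with $\alpha_{t,x}\ge0$, and constraints with positive coefficients are tight. Let $a=\sum_x\alpha_{t,x}>0$, and let $x^*$ have the largest coefficient. Tightness gives $1=O(\eta)+a(1+O(\eta^2))$, so $a=1+O(\eta)$. Every hard $x$ in the minibatch has $\mathbf w'\cdot\mathbf v_{t,x}\ge1=\mathbf w'\cdot\mathbf v_{t,x^*}$, and therefore
$$\mathbf w'\cdot\mathbf f_x\ge\mathbf w'\cdot\mathbf f_{x^*}\ge\eta a/m.$$
The left side is $\eta$ times the total coefficient of $x$ so far. That total is thus at least $1/(2m)$.

Until $T$ updates have been made, every minibatch with a hard input causes one. There are at most $T$ such minibatches, so each causes an update in the first epoch. The totals never decrease, and inputs outside $D$ receive no coefficient. □

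Define $\boldsymbol\varphi_x=\eta\,\mathbf f_x-\eta^3\mathbf e_1$. The model of Lemma 3 satisfies

$$\mathbf w\cdot\boldsymbol\varphi_x=\eta^2\alpha_x-\eta^3(1+O(\eta)),\tag{2}$$

which is positive if $x$ occurs in $D$ and negative otherwise.

*Proof of "$\ge$" in Theorem 1.* Take $T=N-1$ and a new orthonormal direction $\mathbf h$. Give each hard $x$ one quiet constraint, $\mathbf h+\boldsymbol\varphi_x$. Then $R=1+O(\eta)$. The vector $\mathbf h+\sum_t\mathbf e_t$ has squared norm $N$ and gives every constraint value $1+O(\eta)$. So the problem lies in $\mathcal P_N$.

Suppose that at most $N-1$ minibatches contain a hard input. If none does, then $\mathbf w=\mathbf 0$ misclassifies every hard input. Otherwise consider the model of Lemma 3. Its clock values are $1+O(\eta)$, so by (2) all training constraints have positive value, and training stops. Again by (2), every hard input outside $D$ has a constraint of negative value. In both cases,

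$$\mathrm{err}\ge\rho\,(1-n/U).$$

The event we assumed has probability $\Pr[\mathrm{Bin}(B,1-(1-\rho)^m)\le N-1]$. For each $\rho>\varepsilon$, choose $U$ with $\rho(1-n/U)>\varepsilon$. Letting $\rho$ decrease to $\varepsilon$ completes the proof. □

### 3.3 Reshuffling

Suppose that each epoch uses a new partition into minibatches, chosen independently of the data. The lower bound is unchanged, since Lemma 3 needs its hypothesis only for the first partition. The next theorem shows that the threshold stays at $B=N$.

**Theorem 2.** *With reshuffling, both learners satisfy $\mathbb E[\mathrm{err}]\le N/(n-m(N-1))$ on $\mathcal P_N$ whenever $B\ge N$.*

*Proof.* Take the examples as blocks. Test the unopened examples of the current minibatch one at a time, and at the first failure open the whole minibatch. Each failure causes an update, so there are at most $N$ failures.

If a test has conditional probability $\pi$ of passing, charge $\ln(1/\pi)$ when it passes. The expected charge is $\pi\ln(1/\pi)\le1-\pi$, which is the probability of failure. So the expected total charge is at most $N$.

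For an example $j$ that is never opened, the charges telescope to $\ln(1/P(A_j))\ge\ln(1/(1-\mathrm{err}))\ge\mathrm{err}$. When $\mathrm{err}>0$, at least $n-m(N-1)$ examples are never opened. □

### 3.4 Two Labels

For the perceptron, the failure already occurs in binary classification.

**Theorem 3.** *If $B\le(N-6)/4$, the minibatch perceptron has $\varepsilon^*\ge1-1/n$ even on problems with two labels.*

*Proof.* The easy input has probability $1/n$ and constraint $\mathbf b=-(1+\eta^3)\mathbf e_1+\mathbf e_2/\sqrt B$, and its correct label wins ties. The $U$ hard inputs share the remaining probability equally. They have constraints $\mathbf e_1+\eta\mathbf f_x$, and their correct label loses ties. The vector $\mathbf e_1+2\sqrt B\,\mathbf e_2$ shows that
$$R^2/\delta^2\le(4B+1)(1+1/B)+O(\eta)<N+1.$$

With probability at least $1-1/e$, the easy input occurs in $D$. We claim that updates on hard inputs then alternate with updates on $\mathbf b$. After $j\le B$ such pairs, $\mathbf w\cdot\mathbf e_1=-j\eta^3$ and $\mathbf w\cdot\mathbf e_2=j/\sqrt B$. The misclassified inputs are then exactly the hard ones not yet used in an update.

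Each minibatch therefore causes at most one hard update, so if another hard update occurs, then $j<B$. After it, all hard inputs are correct and $\mathbf b$ has value $-1+j/B+O(\eta)<0$. This proves the claim.

Training thus ends after a complete pair, and $\mathrm{err}\ge(1-1/n)(1-n/U)$. Let $U$ grow. □

## 4 Margins and Averaged Parameters

The test errors in Section 3 are near-ties, so one might hope to remove them by requiring a margin. Fix a *threshold* $\theta\in(0,1/4]$. The thresholded learners examine the $k$ best incorrect labels. They collect those of value at most $\theta R^2$ (perceptron) or at most $\theta$ (MIRA), and update as before.

The proof of Lemma 1 now bounds the number of updates by $(1+2\theta)R^2/\delta^2$ and $R^2/((1-\theta)\delta)^2$ respectively. Both are less than $3N$. It also gives $\|\mathbf w\|\le(1+2\theta)R^2/\delta$ and $\|\mathbf w\|\le2/\delta$ respectively. So both converged models separate $D$ with geometric margin at least $\theta\delta/2$. They can nevertheless be wrong by a large margin on fresh examples.

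**Theorem 4.** *Let $G$ and $L$ be integers with $1\le G\le N/10$ and $L\ge16$, and let $B\le N-5G$. For either learner, with or without a threshold, some problem in $\mathcal P_N$ with at most $kN2^L$ labels per input has the following properties with probability at least $3/5$.*

1. *Every training constraint has $\mathbf w\cdot\mathbf v\ge\delta\|\mathbf w\|/4$ under the converged model $\mathbf w\neq\mathbf 0$.*
2. *Inputs of total probability at least $\min\{1/2,\ GL/(16n)\}$ have a constraint with $\mathbf w\cdot\mathbf v\le-\delta\|\mathbf w\|/4$.*
3. *These inputs are misclassified by every average of the iterates that gives positive weight to the converged model.*

*Proof.* We let the decoder read the weak record of the training set and turn it into full-size updates. This device comes from lower bounds in stochastic convex optimization (see Section 6).

1. *The problem.* Use the clock with $T=N-5G$, $U=GL$ and $\rho=\min\{1,U/(8n)\}$. Split the hard inputs into groups $X_1,\dots,X_G$ of size $L$. Take new orthonormal directions $\mathbf h_g$ and $\mathbf d_{g,S}$, for $1\le g\le G$ and $S\subseteq X_g$, and put $\mathbf h_0=\mathbf e_T$. Every hard input gets all the *reading* constraints
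$$\mathbf r_{g,S}=\frac{\mathbf h_g+\mathbf d_{g,S}}{\sqrt2}-\eta\,\mathbf h_{g-1}-\sum_{x\in S}\boldsymbol\varphi_x .$$
An input $x\in X_g$ also gets the *trap* constraints
$$\mathbf z_{g,S}=\frac{\mathbf h_g-2\,\mathbf d_{g,S}}{\sqrt5},\qquad S\subseteq X_g\setminus\{x\}.$$
All of these are quiet, and there are at most $kN2^L$ labels. We have $R=1+O(\eta)$. The vector $\sum_t\mathbf e_t+\sqrt5\sum_{g\ge1}\mathbf h_g$ has squared norm $N$ and gives every constraint value at least $1-O(\eta)$. So the problem lies in $\mathcal P_N$.

2. *The sample.* By Markov's inequality, $D$ has more than $U/2$ hard examples with probability at most $1/4$. It has none with probability at most $e^{-2}$. Assume that neither happens, which has probability above $3/5$. Lemma 3 applies, and a threshold does not affect its proof.

3. *Reading.* Let $S_g$ be the set of inputs of $X_g$ that occur in $D$. We claim that update $T+g$ adds $(1+O(\eta))\,\mathbf r_{g,S_g}$. Assume this for the earlier groups. The constraints of a hard *training* input then have the following values.

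   | constraint | value |
   |---|---|
   | clock | $1+O(\eta)$ |
   | $\mathbf r_{j,S}$ with $j<g$ | at least $1/2-O(\eta)$ |
   | $\mathbf z_{j,S}$ with $j<g$ | $1/\sqrt{10}+O(\eta)$ |
   | $\mathbf r_{j,S}$ with $j>g$, or $\mathbf z_{j,S}$ with $j\ge g$ | $O(\eta^2)$ |
   | $\mathbf r_{g,S}$ | $-\eta\,\mathbf w\cdot\mathbf h_{g-1}-\sum_{x\in S}\mathbf w\cdot\boldsymbol\varphi_x$ |

   The third row uses $S\ne S_j$, which holds because the input belongs to $S_j$ and not to $S$. In the last row, $\mathbf w\cdot\mathbf h_{g-1}\ge1/2$ and the sum is $O(\eta^2)$. The least value therefore occurs in this row, and it is negative.

   Earlier reading updates leave $\mathbf w\cdot\mathbf f_x$ unchanged for $x\in X_g$, and change $\mathbf w\cdot\mathbf e_1$ by $O(\eta)$. So (2) still holds on $X_g$, and the unique minimizer is $S=S_g$. Both learners add this vector with coefficient $1+O(\eta)$, as claimed.

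4. *The converged model.* After $T+G$ updates, every training constraint has value at least $1/\sqrt{10}-O(\eta)$. This exceeds either threshold, so training stops. An unseen $x\in X_g$ has the trap $\mathbf z_{g,S_g}$. Its value is 0 before update $T+g$, and $-1/\sqrt{10}+O(\eta)$ from then on. The unseen hard inputs have total probability at least $\rho/2$.

   Finally, $\|\mathbf w\|^2=T+G+O(\eta)$ with $G\le T/5$. The mean of the clock constraints of one input has norm $1/\sqrt T+O(\eta)$, which is an upper bound on $\delta$. So $\delta\|\mathbf w\|/4\le\sqrt{1.2}/4+O(\eta)$. Since $\sqrt{1.2}/4<1/\sqrt{10}$, all three properties follow. □

Taking $G=1$ and $L$ large shows that these confident errors appear as soon as $B\le N-5$. For a bounded number of labels, the theorem is tight.

**Corollary 2.** *Fix $\theta\in(0,1/4]$, and let $N\ge10$. Restrict $\mathcal P_N$ to problems with at most $K$ labels per input, where $K\ge\max\{n,(2kN)^2,2^{32}\}$. Both thresholded learners have*

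$$\varepsilon^*\le\frac{4.2\,N}{n}\ \text{ if }B\ge6N,\qquad\quad\varepsilon^*=\Theta\Big(\min\Big\{1,\frac{N\log K}{n}\Big\}\Big)\ \text{ if }B\le N/2 .$$

*Proof.* The first bound follows from Section 3.1 and Corollary 1, with $3N$ in place of $N$. The lower bound is Theorem 4 with $G=\lfloor N/10\rfloor$ and $L=\lfloor\log_2(K/(kN))\rfloor\ge\frac12\log_2K$.

The matching upper bound is the standard margin bound (Zhang, 2002; Collins, 2004), whose proof we recall. Put $\gamma=\theta\delta/2$, draw a second sample $D'$ of size $n$, and let $V$ contain the constraints of $D$ and $D'$ together with their negatives.

Given a unit vector $\mathbf w$, start from $\mathbf w'=\mathbf 0$. While some $\mathbf v\in V$ has $(\mathbf w-\mathbf w')\cdot\mathbf v\ge\gamma/2$, add $\gamma\mathbf v/(2R^2)$ to $\mathbf w'$. Each step lowers $\|\mathbf w-\mathbf w'\|^2$ by at least $\gamma^2/(4R^2)$. So there are at most $s=4R^2/\gamma^2$ steps, and at most $(4nK+1)^s$ possible results.

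Suppose that $\mathbf w$ has margin $\gamma$ on $D$ and errs on at least $\varepsilon n/2$ examples of $D'$. Then $\mathbf w'$ has a value below $\gamma/2$ on each of those examples, and on no example of $D$. For a fixed $\mathbf w'$, random swaps between $D$ and $D'$ produce this pattern with probability at most $2^{-\varepsilon n/2}$. Symmetrization gives $\Pr[\mathrm{err}>\varepsilon]\le2(4nK+1)^s2^{-\varepsilon n/2}$ for $\varepsilon n\ge8$. □

The hard-margin structured SVM has no such dependence on $K$, by the classical leave-one-out argument (Vapnik and Chervonenkis, 1974). On $n+1$ examples, let $\alpha_i$ be the total dual weight of example $i$, so that $\sum_i\alpha_i\le1/\delta^2$. The solution is the projection of example $i$'s dual contribution onto the feasible set of the other examples. Deleting example $i$ therefore moves it by at most $R\alpha_i$, and a leave-one-out error requires $\alpha_i\ge1/R^2$. The expected error is thus at most $N/(n+1)$. In the worst case, minibatch MIRA can be far less accurate than both of the methods it lies between.

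## 5 Asynchronous Minibatch

### 5.1 The Cost of Stale Updates

In asynchronous parallelization (Gimpel et al., 2010), each processor decodes its own minibatch while the others change the weights. We use the round-robin model of Zinkevich et al. (2009). Steps $s=1,2,\dots$ cycle through the minibatches. Step $s$ decodes with $\mathbf w_{s-p}$, where $\mathbf w_s=\mathbf 0$ for $s\le0$. It obtains $\mathbf w_s$ by adding the mean of the collected constraints, if any, to $\mathbf w_{s-1}$.

The synchronous learner with the same work per processor has minibatch size $pm$. By Corollary 1, it has $\varepsilon^*\le1.39N/n$ once $n\ge2pmN$. One might expect the same here, because late in training mistakes are too rare to overlap in time. However, stale updates at the start can inflate the weights, and undoing this allows many more isolated mistakes later.

**Theorem 5.** *Let $N\ge11$. For every $m$ and $p$, the asynchronous perceptron has $\varepsilon^*\ge\frac1{400}\min\{1,pN/n\}$. If $B\ge6pN$, it also has $\varepsilon^*\le4.2\,pN/n$.*

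*Proof.* An update $\mathbf g$ at step $s$ has $\mathbf w_{s-p}\cdot\mathbf g\le0$, so $\mathbf w_{s-1}\cdot\mathbf g\le(p-1)R^2$. It raises $\|\mathbf w\|^2$ by at most $(2p-1)R^2$, and $\mathbf u\cdot\mathbf w$ by at least $\delta$. There are thus at most $(2p-1)R^2/\delta^2<3pN$ updates. The upper bound follows from Section 3.1 and Corollary 1, with $3pN$ in place of $N$. We turn to the lower bound.

1. *The problem.* Let $T=\lfloor(N-1)/5\rfloor$, $\rho=\frac1{20}\min\{1,pT/n\}$ and $U=2n$. The easy input now has constraints $\mathbf e_1,\dots,\mathbf e_T$, in this order. With new orthonormal directions $\mathbf d$ and $\mathbf h$, a hard input $x$ has, in this order,
$$\mathbf r_x=-\frac1T\sum_t\mathbf e_t+\frac{\mathbf d}{\sqrt T}+\eta\,\mathbf f_x,\qquad\mathbf z_x=\mathbf h+\eta\,\mathbf f_x-\eta^3\mathbf d .$$
Correct labels come last. Since $T\ge2$, we have $R=1+O(\eta)$. The vector $\sum_t\mathbf e_t+2\sqrt T\mathbf d+\mathbf h$ has squared norm $5T+1\le N$ and gives every constraint value $1+O(\eta)$. So the problem lies in $\mathcal P_N$.

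2. *Values.* Let $c_t$ and $\alpha_x$ be the total coefficients with which $\mathbf e_t$ and $\mathbf r_x$ have been added. Put $W=\sum_tc_t$ and $H=\sum_x\alpha_x$, and write $W_j,H_j$ for their values after step $j$. As long as no $\mathbf z_x$ has been added,
$$\mathbf w\cdot\mathbf e_t=c_t-\frac HT,\qquad\mathbf w\cdot\mathbf r_x=\frac{2H-W}{T}+\eta^2\alpha_x,\qquad\mathbf w\cdot\mathbf z_x=\eta^2\alpha_x-\frac{\eta^3H}{\sqrt T}.\tag{3}$$
The first identity holds in any case. By the update bound, all these totals are below $3pN$.

3. *The easy input is misclassified in the first $pT$ steps.* If some $c_t$ is 0, the decoder returns the first such label. So $c_{t+1}$ becomes positive at least $p$ steps after $c_t$ does. Hence $c_T=0$ through step $p(T-1)$, which covers all models used for decoding in steps $s\le pT$.

4. *The sample.* Assume that hard examples make up at most a quarter of every prefix of $D$, and number at most $pT/4$ in all. The first condition fails with probability at most $4\rho\le1/5$, by the maximal inequality for the reverse martingale of sample means. The second fails with probability at most $1/5$, by Markov's inequality.

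5. *Every hard training input is recorded.* We show by induction on $j\le B$ that $\mathbf w_j$ decodes each hard $x$ to $\mathbf r_x$. For $j\le0$ this is tie-breaking. For $1\le j\le pT$, every example so far has contributed a constraint with coefficient $1/m$, so $W_j+H_j=j$ and $H_j\le j/4$. For $j>pT$, we have $W_j\ge3pT/4$ and $H_j\le pT/4$. In both cases $2H_j-W_j\le-1/4$, and (3) completes the induction.

   From step $B$ on, every hard training input has $\alpha_x\ge1/m$, so its $\mathbf z_x$ has positive value. Thus no $\mathbf z_x$ is ever added.

At convergence, an unseen hard input has $\alpha_x=0$ and $\mathbf w\cdot\mathbf z_x\le0$, so it is misclassified. With probability at least $3/5$ we therefore have $\mathrm{err}\ge\rho/2$. Since $T\ge N/10$, the theorem follows. □

### 5.2 Re-checking

Our lower bounds for large $m$ and large $p$ share one mechanism: many examples enter the model to repair a mistake that one of them would have repaired. This can be prevented without further decoding.

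> **Algorithm 2** Re-checked update.
>
> Decode the minibatch in parallel, possibly with stale weights. Then, for each of its examples in turn:
> 1. Discard those of its constraints that the current $\mathbf w$ does not violate.
> 2. If any remain, make a perceptron or MIRA update on them alone.

**Theorem 6.** *With Algorithm 2, both learners satisfy $\Pr[\mathrm{err}>\varepsilon]\le\Pr[\mathrm{Bin}(n,\varepsilon)\le N-1]$ on $\mathcal P_N$, for every $m$ and $p$. In particular, $\varepsilon^*\le N/n$.*

*Proof.* Every update uses currently violated constraints, so Lemma 1 applies. Take the examples as blocks, and let an example pass if it causes no update. This test depends only on the stale and current weights, which the history determines. After convergence the two coincide, so passing implies correct decoding. Apply Lemma 2 with $q=1-\varepsilon$ and $r=n-N+1$. □

## 6 Related Work and Discussions

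The closest upper bounds come from stable sample compression. Bousquet et al. (2020) show that a consistent stable scheme of size $M<n/2$ has error at most $2(M\ln4+\ln(1/\beta))/(n-2M)$ with probability $1-\beta$. Hanneke and Kontorovich (2021) apply this to the online perceptron, and Campi and Garatti (2023) sharpen the constants for permutation-invariant schemes. Applied to whole minibatches, the first of these bounds would already give the order $N/n$ when $B$ is a large multiple of $N$. A binomial tail like that of Lemma 2 was proved for convex programs with random constraints by Campi and Garatti (2008). The main new content of Theorem 1 is that the two minibatch learners attain this tail exactly, including its collapse at $B<N$.

The closest lower bounds concern nonsmooth stochastic convex optimization. Full-batch gradient descent can overfit there (Amir et al., 2021; Livni, 2024), and so can multi-pass SGD with batch size one (Vansover-Hager et al., 2025). We took from this line of work the idea of storing the sample in small weights and reading it with a maximum. Our traps follow the bad empirical minimizers of Feldman (2016). Daniely and Shalev-Shwartz (2014) show that consistent large-margin multiclass predictors can pay for the number of labels. Our setting differs from the convex one in that the data are separable and small batches generalize after any number of epochs until convergence. The batch size itself decides whether overfitting is possible. For smooth losses, by contrast, Nikolakakis et al. (2025) obtain the same generalization bounds for a wide class of batch schedules.

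Critical batch sizes are familiar from the analysis of parallel speedups (Dekel et al., 2012; Takáč et al., 2013; Woodworth and Srebro, 2021). There, an oversized batch wastes computation. Here it damages a model that has already converged, so further epochs cannot help.

Our results are about the worst case. The hard problems depend on $n$ and $m$, and those of Section 4 are not built from local tagging or parsing features. They are consistent with the gains that Zhao and Huang (2013) measured for moderate $m$. They show that no guarantee stated only in terms of $R/\delta$ can account for such gains in the converged model.

## 7 Conclusions and Future Work

The quantity $R^2/\delta^2$ bounds the number of updates for every minibatch size. Its integer part is also exactly the number of minibatches that the perceptron and MIRA need in order to have any guarantee on test error. With fewer minibatches, a required margin leaves a loss logarithmic in the number of labels. Asynchronous perceptron updates lose a factor of the number of processors even on very large training sets. Re-checking avoids these losses.

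We have assumed separable data, exact decoding and the 0/1 loss, and we have run no experiments. It remains open whether the factor $\log K$ is necessary for features that decompose over a chain or a tree, and whether re-checking keeps the empirical gains of minibatch learning.

## References

Idan Amir, Tomer Koren, and Roi Livni. 2021. SGD generalizes better than GD (and regularization doesn't help). In *Proceedings of COLT*.

Olivier Bousquet, Steve Hanneke, Shay Moran, and Nikita Zhivotovskiy. 2020. Proper learning, Helly number, and an optimal SVM bound. In *Proceedings of COLT*.

Marco Campi and Simone Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3).

Marco Campi and Simone Garatti. 2023. Compression, generalization and learning. *JMLR*, 24.

Michael Collins. 2002. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*.

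Michael Collins. 2004. Parameter estimation for statistical parsing models: Theory and practice of distribution-free methods. In *New Developments in Parsing Technology*.

Amit Daniely and Shai Shalev-Shwartz. 2014. Optimal learners for multiclass problems. In *Proceedings of COLT*.

Ofer Dekel, Ran Gilad-Bachrach, Ohad Shamir, and Lin Xiao. 2012. Optimal distributed online prediction using mini-batches. *JMLR*, 13.

Vitaly Feldman. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Proceedings of NIPS*.

Kevin Gimpel, Dipanjan Das, and Noah Smith. 2010. Distributed asynchronous online learning for natural language processing. In *Proceedings of CoNLL*.

Steve Hanneke and Aryeh Kontorovich. 2021. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Proceedings of ALT*.

Kumar Jogdeo and Stephen Samuels. 1968. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, 39(4).

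Roi Livni. 2024. The sample complexity of gradient descent in stochastic convex optimization. In *Proceedings of NeurIPS*.

Ryan McDonald, Koby Crammer, and Fernando Pereira. 2005. Online large-margin training of dependency parsers. In *Proceedings of ACL*.

Konstantinos Nikolakakis, Amin Karbasi, and Dionysis Kalogerias. 2025. Select without fear: Almost all minibatch schedules generalize optimally. *SIAM Journal on Mathematics of Data Science*, 7(3).

Martin Takáč, Avleen Bijral, Peter Richtárik, and Nathan Srebro. 2013. Mini-batch primal and dual methods for SVMs. In *Proceedings of ICML*.

Shira Vansover-Hager, Tomer Koren, and Roi Livni. 2025. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

Vladimir Vapnik and Alexey Chervonenkis. 1974. *Theory of Pattern Recognition*. Nauka.

Blake Woodworth and Nathan Srebro. 2021. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. In *Proceedings of NeurIPS*.

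Tong Zhang. 2002. Covering number bounds of certain regularized linear function classes. *JMLR*, 2.

Kai Zhao and Liang Huang. 2013. Minibatch and parallelization for online large margin structured learning. In *Proceedings of NAACL-HLT*, pages 370–379.

Martin Zinkevich, Alexander Smola, and John Langford. 2009. Slow learners are fast. In *Proceedings of NIPS*.
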